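# Optimal M-Level Tracking in Subexponential Time for Every Stable Rational Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding the best discrete-level input of a linear system is commonly held to take time exponential in the planning horizon $K$. We show that this is not so for quadratic tracking with a fixed stable plant. If the plant and the levels are rational, then, for every target, a trellis search with linear-programming pruning returns a global optimum in $\exp(O(K^\gamma))$ arithmetic operations, where $\gamma<1$ depends on the plant and the levels. Integrators and switching costs are allowed. Moreover, for each bounded target, the same algorithm needs only $K^{3+o(1)}$ operations for almost every stable real plant. The situation changes if the error is charged only at selected checkpoints. There is then a fixed stable rational plant for which binary control is NP-hard and, under the exponential time hypothesis, cannot be solved in time $2^{o(K/\log K)}$. The results are asymptotic in $K$, and the constants are large.

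## I. Introduction

Suppose that the input of a linear system can take only $M$ values, and that its output is to follow a given target for $K$ time steps with the least squared error. This problem arises in digital-to-analog conversion, in model predictive control of power converters, and in sequence detection over dispersive channels.

It is an integer least-squares problem. Such problems are NP-hard in general [1], and exact methods such as sphere decoding [2], [3] come with exponential bounds, cf. [4]. Long horizons are therefore handled by approximations [5]. In particular, Keusch and Loeliger [6], [7] use a binarizing prior to obtain local optima at a cost per iteration that is linear in $K$. They motivate this by the exponential cost of the global optimum, and they show by example that a long horizon can matter more than optimality.

However, general hardness results let the matrix of the problem vary with its size. In control, the plant is fixed, and only the horizon and the target vary. If the impulse response is finite, the Viterbi algorithm is then linear in $K$ [8]. If it is infinite, the number of reachable states is typically $M^K$, and reduced-state methods [9] give up optimality. We know of no earlier exact algorithm with complexity $\exp(o(K))$ for general stable plants of this kind.

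In this paper, we prove three results for a fixed plant.

1. For every stable rational plant with rational levels, the global optimum can be found in $\exp(O(K^\gamma))$ operations with $\gamma<1$, whatever the target. Poles at roots of unity are also allowed.
2. For each bounded target and almost every stable real plant, $K^{3+o(1)}$ operations suffice. The exceptional plants may depend on the target, but one null set serves all bounded sums of a fixed number of sinusoids.
3. With checkpoints, as in the flappy bird example of [6], one fixed stable rational plant requires nearly exponential time under the exponential time hypothesis.

The algorithm is dynamic programming with the removal of dominated affine functions, which is a classical idea [10], [11]. What is new is the bound on the number of functions that remain. Exponentially many of them would force several nearby blocks of the input to vary independently. This is possible only if the couplings between the blocks are exponentially small, and an arithmetic argument then makes them zero. But uncoupled blocks cannot all be steered independently through a state of fixed dimension.

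Section II states the problem and the algorithm. Section III gives the two upper bounds, and Section IV gives the lower bound. Related work is discussed in Section V. The proofs are in the appendices.

## II. Discrete-Level Control by Pruned Trellis Search

### A. The Problem

The plant is
$$x_k=Ax_{k-1}+Bu_k,\qquad y_k=Cx_k, \tag{1}$$
with $x_k\in\mathbb R^N$, $y_k\in\mathbb R^L$, and known $x_0$. The inputs $u_k$ lie in a set $\mathcal U\subset\mathbb R^m$ of $M\ge2$ levels. The plant is *stable* if the spectral radius $\varrho(A)$ is less than 1.

Side constraints and switching costs are described by a trellis with one node at time 0 and at most $W$ nodes at every later time. Each edge $e$ carries a level and a real side cost $s(e)$. Edges leaving the same node carry different levels. The plain problem has $W=1$. The penalty on $u_k-u_{k-1}$ in [6] is obtained with $W=M$, by letting the node store the previous level.

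Given a target $\breve y_1,\ldots,\breve y_K$, we seek a path $e_1,\ldots,e_K$ (assumed to exist) that minimizes
$$\sum_{k=1}^K\Big(\|y_k-\breve y_k\|^2+s(e_k)\Big). \tag{2}$$
The plant, the levels, and $W$ are fixed as $K$ grows. After replacing $\breve y_k$ by $\breve y_k-CA^kx_0$, we may take $x_0=0$.

### B. Energies and Winners

Let the plant be stable, and define
$$P=\sum_{j\ge0}(A^{\mathsf T})^jC^{\mathsf T}CA^j,\qquad D=2B^{\mathsf T}PA,\qquad Q=A^{\mathsf T}PA\succeq0 .$$
Since $C^{\mathsf T}C=P-Q$, telescoping gives
$$\sum_{k=1}^K\|y_k\|^2=\sum_{k=1}^K\big(u_k^{\mathsf T}Dx_{k-1}+u_k^{\mathsf T}B^{\mathsf T}PBu_k\big)-x_K^{\mathsf T}Qx_K. \tag{3}$$
The terms of (2) that are linear in the output are linear in the inputs. We collect them in the edge costs
$$g(e_k)=s(e_k)+u_k^{\mathsf T}B^{\mathsf T}PBu_k-2u_k^{\mathsf T}B^{\mathsf T}\sum_{j=k}^K(A^{\mathsf T})^{j-k}C^{\mathsf T}\breve y_j. \tag{4}$$

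The *window* $(i,j]$ consists of the times $i+1,\ldots,j$. For a path $\pi$ on this window and $\xi,p\in\mathbb R^N$, define the *energy*
$$E_{\xi,p}(\pi)=\sum_{k=i+1}^j\big(g(e_k)+u_k^{\mathsf T}Dx_{k-1}\big)+p^{\mathsf T}x_j,$$
where the state starts from $x_i=\xi$. Up to a constant, (2) equals
$$E_{0,0}(\pi)-x_K^{\mathsf T}Qx_K. \tag{5}$$
With
$$\alpha(\pi)=\sum_{k=i+1}^jA^{j-k}Bu_k,\qquad \beta(\pi)=\sum_{k=i+1}^j(A^{\mathsf T})^{k-i-1}D^{\mathsf T}u_k,$$
we have
$$E_{\xi,p}(\pi)=E_{0,0}(\pi)+\beta(\pi)^{\mathsf T}\xi+p^{\mathsf T}\alpha(\pi)+p^{\mathsf T}A^{j-i}\xi. \tag{6}$$
The *costates* along $\pi$ are given by $p_j=p$ and $p_{k-1}=A^{\mathsf T}p_k+D^{\mathsf T}u_k$.

To break ties, number the levels $0,\ldots,M-1$ by a map $\iota$, and let $\tau(\pi)=\sum_kM^{-k}\iota(u_k)$. A path is the *winner* for $(\xi,p)$ if it minimizes the pair $(E_{\xi,p},\tau)$ lexicographically among the paths with the same two end nodes. It is an *$\eta$-winner* if its energy is within $\eta$ of the minimum.

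**Lemma 1.** If $\pi$ is the winner (or an $\eta$-winner) for $(\xi,p)$, then its part on any subwindow $(i',j']$ is the winner (or an $\eta$-winner) for $(x_{i'},p_{j'})$.

Indeed, replacing that part by another path with the same end nodes changes $E_{\xi,p}$ by exactly the change in $E_{x_{i'},p_{j'}}$, and $\tau$ is additive.

### C. The Algorithm

We call bounded sets $\mathcal X,\mathcal P\subset\mathbb R^N$ *invariant* if they contain 0 and
$$A\mathcal X+B\,\mathcal U\subset\mathcal X,\qquad A^{\mathsf T}\mathcal P+D^{\mathsf T}\mathcal U\subset\mathcal P .$$
Appendix A constructs an invariant polytope $\mathcal P$ that contains $-2Qx$ for every state $x$ reachable from 0. A *survivor* at time $k$ is a path on $(0,k]$ that is the winner for $(0,p)$ for some $p$ in this polytope.

Starting from the empty path, the algorithm repeats two steps for $k=1,\ldots,K$.

1. Extend every survivor by one edge in all possible ways.
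2. Keep an extension if and only if, for some $p\in\mathcal P$, it beats all other extensions with the same end node.

It returns the final survivor with the smallest value of (5).

**Lemma 2.** The algorithm computes exactly the survivors, and it returns a global minimizer of (2). If there are at most $S$ survivors at each time, it needs $O(KS^2)$ arithmetic operations. For rational data, its bit complexity is polynomial in $S$ and the input length.

The proof is in Appendix A.

## III. The Number of Survivors

### A. Arbitrary Targets

**Theorem 1.** Assume one of the following.

- (a) The plant and the levels are rational, and every eigenvalue of $A$ lies in the open unit disc or is a root of unity.
- (b) The levels are real, and the plant is stable and lies outside a certain set of Lebesgue measure zero, which depends only on the levels and the dimensions.

Then there is $\gamma<1$, depending only on the plant and the levels, such that a global minimizer of (2) can be computed in $\exp(O(K^\gamma))$ arithmetic operations. The bound is uniform over all targets, initial states, and side costs. In case (a) with rational data, the bit complexity is $\exp(O(K^\gamma))$ times a polynomial in the input length.

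For stable plants, the algorithm is that of Section II-C. Roots of unity are first moved into the trellis. The proof is in Appendices B–D.

### B. Typical Plants

A family $\mathcal Y$ of infinite targets has *zero entropy* if it is uniformly bounded and satisfies the following condition. For all $\eta,\delta>0$, there is $c$ such that, on every window of any length $R$, some $ce^{\delta R}$ or fewer members of $\mathcal Y$ approximate all members within $\eta$ at every time.

Any single bounded target forms such a family, however irregular it is. So do all sums of $n$ sinusoids with amplitudes at most 1 and arbitrary frequencies and phases. For them, a parameter grid with $O((R/\eta)^{3n})$ points suffices.

**Theorem 2.** Fix the dimensions, real levels, a trellis with its side costs, a family $\mathcal Y$ of zero entropy, and a bounded set of initial states. For a plant $\theta=(A,B,C)$, let $S_K(\theta)$ be the largest number of survivors that occurs at any time in a run with horizon $K$, over all these targets and initial states. For almost every stable plant,
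$$S_K(\theta)\le K^{1+o(1)},$$
and the global optimum is found in at most $K^{3+o(1)}$ arithmetic operations.

More precisely, for every $\varepsilon>0$, almost every stable plant has a neighborhood $\Theta_0$ and constants $b,c$ with the following property. For every $K$, the $K^{-b}$-neighborhood of
$$\{\theta\in\Theta_0:\ S_K(\theta)>cK^{1+\varepsilon}\}$$
has volume at most $cK^{-2}$.

The proof is in Appendix E. The second statement shows that infinite precision is not essential. On a grid with $O(\log K)$ bits per entry, all but a fraction $O(K^{-2})$ of the plants in $\Theta_0$ have at most $cK^{1+\varepsilon}$ survivors.

### C. Remarks

1. Theorem 1 covers rational stable filters and integrators, with or without a switching penalty. These are the types of plant used in [6] for conversion and motor control.
2. With white Gaussian noise, minimizing (2) is maximum-likelihood sequence detection. Theorem 1 thus also applies to stable recursive channels with rational coefficients, at every signal-to-noise ratio.
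3. The algorithm does not need to know $\gamma$. The value given by the proof is very close to 1, and the constants in both theorems can be enormous for slow plants. We make no claim about practical running times.
4. We do not know whether a polynomial bound holds for all targets simultaneously.

## IV. Sparse Checkpoints

The trajectory planning example of [6] replaces (2) by
$$\sum_{k=1}^Kw_k(y_k-\breve y_k)^2,\qquad w_k\in\{0,1\}. \tag{7}$$
The times with $w_k=1$ are the *checkpoints*. The *exponential time hypothesis* (ETH) states that 3-SAT with $n$ variables cannot be solved in time $2^{o(n)}$. It implies that formulas with $n$ clauses cannot be decided in time $2^{o(n)}$ either [12].

**Theorem 3.** There is a stable rational plant with one input and one output for which the following holds. With $\mathcal U=\{0,1\}$, $x_0=0$, and given $w_k\in\{0,1\}$ and $\breve y_k\in\{0,1,3\}$, minimizing (7) is NP-hard. Under ETH, it cannot be done in time $2^{o(K/\log K)}$.

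The proof is in Appendix F. Theorem 1 applies to this same plant if all $w_k=1$. Under ETH, dropping terms from the cost thus raises the complexity from $\exp(O(K^\gamma))$ to nearly exponential.

The reason is visible in (3). With uniform weights, the state enters only bilinearly, apart from a concave terminal term. A checkpoint contributes a convex function of the state, which can compare two long strings of past inputs at once.

## V. Comparison With Other Methods

Pruning by convex hulls is used in [10], [11] and, for switched linear systems, by Wu and He [13], who prove polynomial bounds for special classes of $2\times2$ matrices. Binary maximization of a positive semidefinite quadratic form of fixed rank is polynomial [14]. In our problem, the quadratic form typically has full rank, and only its off-diagonal blocks have low rank.

Smoothed analysis of discrete optimization [15] perturbs a number of coefficients that grows with the problem size. See also [16] for probabilistic results on banded quadratic problems with indicator variables. Theorem 1(a) uses no randomness, and Theorem 2 varies only the finitely many entries of the plant.

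The arithmetic separation used below goes back to Garsia [17]. Its exponential form, and the exclusion of exceptional parameters by counting zeros, are familiar from the theory of self-similar sets [18], [19]. The combinatorial tool is the box theorem of Erdős [20]. Hardness results for unbounded-time reachability in linear systems, with the system as part of the input, are given in [21]. Theorem 3 concerns one fixed system and a finite horizon.

## VI. Conclusion

For a fixed stable rational plant, optimal discrete-level tracking is subexponential in the planning horizon. For each bounded target, it is polynomial for almost every stable plant. With checkpoints, a fixed stable plant can require nearly exponential time under ETH. The true worst-case complexity of tracking, and the practical value of exact pruning, remain open.

## Appendix A: Proof of Lemma 2

### A. Invariant Sets

Let $n$ be the least positive integer with $\|(A^{\mathsf T})^n\|_\infty<1/2$, and put
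$$a=\sum_{j=0}^{n-1}\|(A^{\mathsf T})^j\|_\infty,\qquad \|p\|_*=\sum_{j=0}^{n-1}\|(A^{\mathsf T})^jp\|_\infty .$$
Then
$$\|A^{\mathsf T}p\|_*\le\|p\|_*-\tfrac12\|p\|_\infty\le\big(1-\tfrac1{2a}\big)\|p\|_* .$$
Every ball in this norm with center 0 and radius at least $2a\max_u\|D^{\mathsf T}u\|_*$ is therefore an invariant polytope.

States reachable from 0 satisfy $\|x\|_1\le2a\max_u\|Bu\|_1$. Hence the radius
$$2a\max_u\|D^{\mathsf T}u\|_*+4a^2\|Q\|_\infty\max_u\|Bu\|_1$$
gives the required $\mathcal P$. This polytope is rational for rational data, and it is uniformly bounded on compact sets of stable plants.

The same construction works for $\mathcal X$. By enlarging the radii, any bounded set can be included in an invariant set.

### B. Correctness and Complexity

By Lemma 1 and invariance, every survivor extends a survivor. For each $p\in\mathcal P$ and each reachable end node, the winner is thus among the extensions. Step 2 therefore keeps exactly the survivors.

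Let $\pi_*$ minimize (5), with final state $x_*$. For every $x$,
$$-x^{\mathsf T}Qx\le-2x_*^{\mathsf T}Qx+x_*^{\mathsf T}Qx_*,$$
with equality at $x_*$. Consequently, the winner for $p=-2Qx_*$ with the same end node as $\pi_*$ also minimizes (5). It is a survivor.

By (6), each test in Step 2 is a system of $O(S)$ weak and strict linear inequalities in $p$. Which ones are strict is known if the paths are kept in the order of $\tau$. With one slack variable, the test is a linear program in $N+1$ variables, which takes $O(S)$ operations [22]. There are at most $KMS$ tests. For rational data, all coefficients have polynomial length, so each test takes polynomial time. $\square$

## Appendix B: Counting Winners

In this appendix, $A$ is stable, while $D$ and the edge costs are arbitrary. Fix $c_A\ge1$ and $\rho\in(0,1)$ with $\|A^j\|\le c_A\rho^j$ for all $j$, and fix invariant sets $\mathcal X,\mathcal P$.

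A *candidate* (or *$\eta$-candidate*) is a winner (or $\eta$-winner) for some $(\xi,p)\in\mathcal X\times\mathcal P$. By Lemma 1, both properties pass to subwindows. By invariance, $\alpha(\pi)\in\mathcal X$ and $\beta(\pi)\in\mathcal P$ for every path.

A *difference pair* $(d,d')$ consists of two nonzero, finitely supported sequences with entries in $\mathcal U-\mathcal U$, such that the support of $d$ precedes that of $d'$. Its *coupling* is
$$\kappa(d,d')=\sum_{k<k'}(d'_{k'})^{\mathsf T}DA^{k'-k-1}Bd_k. \tag{8}$$
The system is *separated* if there is $\Lambda>1$ such that every difference pair within $n$ consecutive times satisfies
$$\kappa=0\quad\text{or}\quad|\kappa|\ge\Lambda^{-n}.$$
It is *strictly separated* if, in addition, $\kappa=0$ never occurs.

**Lemma 3.** For a separated system, there are an integer $r\ge2$ and $\gamma\in(0,1)$, independent of the trellis and the edge costs, such that every window of length $r^t$ has at most
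$$(2MW^2)^{r^{\gamma t}}$$
candidates. For a strictly separated system, the same bound holds for $\eta$-candidates if $\eta\le\Lambda^{-r^t}/4$.

We prove both statements together, with $\eta=0$ in the inequalities for the first.

### A. Guards and Boxes

Let $q=2N+1$ and $c_1=\max\{1,\,2c_A\operatorname{diam}\mathcal X\operatorname{diam}\mathcal P\}$. Choose an integer $G\ge1$ with
$$c_1\rho^G<\Lambda^{-q}/2,$$
and put $r=2G+q$.

Consider a window of $r$ blocks, each of length $\ell$, where $r\ell\le r^t$. The first $G$ blocks and the last $G$ blocks are the *guards*. The remaining $q$ blocks are the *core*.

Fix the paths on the guards and the $q-1$ nodes between the core blocks. Let $T$ be the set of core paths that pass through these nodes and complete the guards to a candidate (or $\eta$-candidate). We claim that $T$ contains no *box*, i.e., no product of $q$ two-element sets of block paths.

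Suppose that it does, and write the box as $\{\pi_z:z\in\{0,1\}^q\}$. The two paths in a block have the same initial node, so their inputs differ. Expanding the energy gives
$$E_{\xi,p}(\pi_z)=E_{\xi,p}(\pi_0)+\sum_az_am_a(\xi,p)+\sum_{a<b}z_az_b\kappa_{ab}. \tag{9}$$
Here $\kappa_{ab}$ is the coupling of the input differences in blocks $a$ and $b$. By (6), each $m_a$ is affine. Its gradients in $\xi$ and $p$ have norms at most $\operatorname{diam}\mathcal P$ and $\operatorname{diam}\mathcal X$, respectively.

### B. The Couplings Vanish

By Lemma 1, each $\pi_z$ is a winner (or $\eta$-winner) for some $(\xi_z,p_z)$. Since the guards are fixed,
$$\|\xi_z-\xi_{z'}\|\le c_A\rho^{G\ell}\operatorname{diam}\mathcal X,\qquad \|p_z-p_{z'}\|\le c_A\rho^{G\ell}\operatorname{diam}\mathcal P .$$
Thus $m_a$ varies by at most $c_1\rho^{G\ell}$ over these $2^q$ boundary values.

Fix $a<b$ and set all other coordinates of $z$ to zero. Compare each of the four remaining paths with the one obtained by flipping $z_a$. At the respective boundary values, we obtain
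$$\begin{aligned}
(z_a,z_b)=(0,0)&:\ m_a\ge-\eta, &\qquad (1,1)&:\ m_a+\kappa_{ab}\le\eta,\\
(z_a,z_b)=(1,0)&:\ m_a\le\eta, &\qquad (0,1)&:\ m_a+\kappa_{ab}\ge-\eta.
\end{aligned}$$
The first row bounds $\kappa_{ab}$ from above, and the second bounds it from below. Hence
$$|\kappa_{ab}|\le c_1\rho^{G\ell}+2\eta<\Lambda^{-q\ell}.$$
Separation forces $\kappa_{ab}=0$. In the strictly separated case, this is already a contradiction.

### C. Uncoupled Blocks

It remains to treat exact winners with all $\kappa_{ab}=0$. Let $t_a\ne0$ be the change in $\tau$ when $z_a$ goes from 0 to 1. Put $\Gamma_a(\xi,p)=(m_a(\xi,p),t_a)$, and order $\mathbb R^2$ lexicographically. By (9), $\Gamma_a(\xi_z,p_z)$ is negative if $z_a=1$ and positive if $z_a=0$.

The $2N+1$ functions $m_a$ are affine on $\mathbb R^{2N}$. Hence there is $\mu\neq0$ such that $\sum_a\mu_a\Gamma_a$ is constant. Choosing $z_a=1$ exactly when $\mu_a<0$ shows that this constant is positive. The complementary choice of $z$ shows that it is negative. This contradiction proves the claim.

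### D. The Recursion

We use the following form of the box theorem [20]. A subset $T$ of a product of $q$ sets, each of size at most $f$, that contains no box satisfies
$$|T|\le2f^{\,q-2^{-q}}. \tag{10}$$
To see this, pad the sets to size $f$ and draw two independent uniform elements from each. By $q$ applications of the Cauchy–Schwarz inequality, all $2^q$ combinations lie in $T$ with probability at least $(|T|/f^q)^{2^q}$. Without a box, this event requires two of the paired draws to coincide, which has probability at most $q/f$. This gives (10).

For $j\le t$, let $f_j\ge1$ be the maximal number of candidates (or $\eta$-candidates) on a window of length $r^j$. There are at most $f_j^{2G}$ choices of guards and $W^{q-1}$ choices of inner nodes. So (10) yields
$$f_{j+1}\le2W^{q-1}f_j^{\,r-2^{-q}}.$$
Define $\gamma$ by $r^\gamma=r-2^{-q}$. Since $r^\gamma\ge q+1$, we have $2Wf_{j+1}\le(2Wf_j)^{r^\gamma}$. Together with $f_0\le MW$, this proves Lemma 3. $\square$

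## Appendix C: Small Couplings Are Rare

We now return to $D=2B^{\mathsf T}PA$.

**Lemma 4.** Let $\Theta$ be a compact set of stable plants with $\varrho(A)>0$. There are $c,\sigma>0$ with the following property. Let $(d,d')$ be any difference pair, with the last nonzero entry of $d$ at time $i$ and the first nonzero entry of $d'$ at time $j$. Then, for all $\varepsilon>0$,
$$\operatorname{vol}\{\theta\in\Theta:\ |\kappa(d,d')|\le\varepsilon\varrho(A)^{j-i}\}\le c\,\varepsilon^\sigma .$$

Constants in the proof depend only on $\Theta$ and $\mathcal U$. We may assume that $\varepsilon$ is small.

### A. Evaluation at an Eigenvector

Choose $v\in\mathbb R^m$ that is orthogonal to no nonzero element of $\mathcal U-\mathcal U$, and define
$$F(z)=\sum_{n\ge0}v^{\mathsf T}d_{i-n}z^n,\qquad \tilde F(z)=\sum_{n\ge0}v^{\mathsf T}d'_{j+n}z^n .$$
Their coefficients are uniformly bounded, and their constant terms are bounded away from zero.

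For fixed $A$, the coupling is a real polynomial of degree at most four in $(B,C)$. Let $Aw=\lambda w$ with $\|w\|=1$ and $|\lambda|=\varrho(A)$. Evaluate this polynomial at the complex point $B=wv^{\mathsf T}$, $C=e_1w^*$, where $e_1$ is the first unit vector of $\mathbb R^L$. There $CA^nB=\lambda^ne_1v^{\mathsf T}$, so that $B^{\mathsf T}PA^nB=\lambda^nvv^{\mathsf T}/(1-\lambda^2)$. The value is therefore
$$\frac{2\lambda^{j-i}F(\lambda)\tilde F(\lambda)}{1-\lambda^2}.$$
Fix a real ball that contains all $(B,C)$ occurring in $\Theta$. By equivalence of norms on polynomials of degree at most four, the supremum over this ball satisfies
$$\sup_{B,C}|\kappa|\ge c'\varrho(A)^{j-i}|F(\lambda)\tilde F(\lambda)|. \tag{11}$$

### B. Small Values of $F$

Choose $\max_\Theta\varrho(A)<r_0<r_1<r_2<1$. The function $F$ is uniformly bounded on $|z|\le r_2$. By Jensen's formula, it has at most $n_0$ zeros $z_\nu$ in $|z|\le r_1$, for a constant $n_0\ge1$.

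The quotient $F_0=F/\prod_\nu(z-z_\nu)$ is bounded by a constant $c_2$ on $|z|\le r_2$, by the maximum principle. It has no zeros in $|z|\le r_1$, and $|F_0(0)|\ge|F(0)|$. Harnack's inequality for $\log(c_2/|F_0|)$ shows that $|F_0|$ is bounded away from zero on $|z|\le r_0$. For small $\eta$, the set $\{|z|\le r_0:|F(z)|\le\eta\}$ is thus covered by $n_0$ discs of radius $O(\eta^{1/n_0})$. The same holds for $\tilde F$.

Write $A=sA'$ with $s>0$ and $\|A'\|_F=1$. Along such a ray, each eigenvalue of maximal modulus moves on a straight line with speed $\varrho(A')$. This speed is bounded away from zero on the rays that meet the matrices of $\Theta$. Integration in polar coordinates shows that the matrices $A$ for which $|F|$ or $|\tilde F|$ is at most $\eta$ at such an eigenvalue have volume $O(\eta^{1/n_0})$.

### C. Completing the Proof

Take $\eta=\varepsilon^{1/3}$. For every remaining $A$, the right side of (11) is at least $c'\varrho(A)^{j-i}\varepsilon^{2/3}$.

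The Brudnyi–Ganzburg inequality [23] states the following. If $f\not\equiv0$ is a real polynomial of degree at most $n$ on a convex body in $\mathbb R^d$, then $|f|\le\delta\sup|f|$ holds on at most a fraction $4d\,\delta^{1/n}$ of the body. For each remaining $A$, the relevant $(B,C)$ therefore have volume $O(\varepsilon^{1/12})$. Fubini's theorem completes the proof. $\square$

**Lemma 5.** Almost every stable plant is strictly separated.

*Proof.* Up to translation, there are at most $(2M^2)^n$ difference pairs within $n$ consecutive times. Apply Lemma 4 with $\varepsilon=\Lambda_0^{-n}$, where $\Lambda_0^\sigma>4M^2$. By the Borel–Cantelli lemma, almost every $\theta\in\Theta$ satisfies $|\kappa|>(\varrho(A)/\Lambda_0)^n$ for all these pairs and all large $n$. In particular, no coupling is zero, and the finitely many small $n$ are covered by enlarging the constant. Countably many sets $\Theta$ cover almost all stable plants. $\square$

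## Appendix D: Proof of Theorem 1

### A. Stable Plants

For a rational plant, $P$ is rational, since it is the unique solution of $P-A^{\mathsf T}PA=C^{\mathsf T}C$. For rational $A$, $B$, $D$, and $\mathcal U$, there is an integer $\Lambda>1$ such that every coupling (8) within $n$ consecutive times lies in $\Lambda^{-n}\mathbb Z$. So the system is separated. In case (b), separation follows from Lemma 5.

Survivors are candidates. If $r^t\le k<r^{t+1}$, the window $(0,k]$ is covered by at most $r$ subwindows of length $r^t$, which may overlap. By Lemma 3, the number of survivors is at most
$$(2MW^2)^{rK^\gamma}. \tag{12}$$
Lemma 2 gives the result.

### B. Roots of Unity

In case (a), the characteristic polynomial splits over $\mathbb Q$ into a stable factor and a product of cyclotomic polynomials. After a rational change of basis, we have $A=\operatorname{diag}(A_1,A_2)$, $C=(C_1,C_2)$, and $x_k=(z_k,\zeta_k)$. Here $A_1$ is stable, and $A_2$ has only roots of unity as eigenvalues. As before, $x_0=0$.

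The characteristic polynomial of $A_2$ is monic with integer coefficients. By the Cayley–Hamilton theorem, all $\zeta_k$ lie in a fixed finitely generated group of rational vectors, hence in a lattice. Their norms grow polynomially in $k$. So $\zeta_k$ takes only $K^{O(1)}$ values, and we store it in the trellis node.

The equations
$$P_1-A_1^{\mathsf T}P_1A_1=C_1^{\mathsf T}C_1,\qquad P_{12}-A_1^{\mathsf T}P_{12}A_2=C_1^{\mathsf T}C_2$$
have unique rational solutions, because all relevant products of eigenvalues have modulus less than 1. Moreover, $P_1\succeq0$. With
$$P=\begin{bmatrix}P_1&P_{12}\\P_{12}^{\mathsf T}&0\end{bmatrix},$$
identity (3) holds with the additional term $\sum_k\|C_2\zeta_k\|^2$ on the right.

All terms that involve only $\zeta$ and $u$ are now edge costs. Fix the value of $\zeta_K$. The terminal term is then $-z_K^{\mathsf T}A_1^{\mathsf T}P_1A_1z_K$ plus an affine function of the inputs, which can also be put into the edge costs.

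We have obtained a problem of the form (5), with the stable matrix $A_1$, a fixed rational $D$, and $W=K^{O(1)}$. Solving it for every $\zeta_K$ takes $\exp(O(K^\gamma\log K))$ operations, by (12). A slight increase of $\gamma$ removes the logarithm. $\square$

## Appendix E: Proof of Theorem 2

Let $\theta_0$ be strictly separated, with distinct nonzero eigenvalues. By Lemma 5, almost every stable plant has these properties. Choose a closed ball $\Theta_1$ around $\theta_0$ on which the eigenvalues stay distinct and nonzero and $\varrho(A)\le\rho<1$. On this ball, $\varrho(A)$ is Lipschitz, and
$$\|A^j\|\le c\,\varrho(A)^j\qquad(j\ge0). \tag{13}$$
Let $\sigma$ be given by Lemma 4 for $\Theta_1$. Below, $c$ denotes constants that do not depend on $K$.

### A. A Common Dictionary

**Lemma 6.** For every $\delta>0$, there are a ball $\Theta_0$ around $\theta_0$, with at most half the radius of $\Theta_1$, and a constant $c$ with the following property. Fix $K$ and a window of length at most $R$. The restrictions of survivors to this window, over all plants in $\Theta_0$ and all admitted targets and initial states, form a set of at most $ce^{\delta R}$ paths.

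We call this set the *dictionary* of the window.

*Proof.* The states and costates of survivors are uniformly bounded over $\Theta_1$. Choose invariant sets $\mathcal X,\mathcal P$ for $\theta_0$ that contain them all. By Lemma 3, there are $\ell$ and $\eta>0$ such that every window of length $\ell$ has at most $e^{\delta\ell/2}$ $\eta$-candidates for $\theta_0$, whatever the edge costs.

Consider (4), with $\breve y_j$ replaced by $\breve y_j-CA^jx_0$. Apart from the fixed side cost, it is uniformly Lipschitz in $\theta$ and $x_0$. Its dependence on $\breve y_j$ decays geometrically in $j-k$. Hence there are $\eta'>0$ and an integer $n$, independent of $K$ and $R$, with the following property.

Take one instance with plant $\theta_0$ and another with plant $\theta$. Suppose that their plants and their initial states differ by at most $\eta'$, and that their targets differ by at most $\eta'$ on the given window and the next $n$ times. Then their energies differ by at most $\eta/2$ on every subwindow of length $\ell$, for all $(\xi,p)\in\mathcal X\times\mathcal P$. By Lemma 1, a survivor of the second instance is an $\eta$-candidate of the first on each such subwindow.

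Let $\Theta_0$ have radius at most $\eta'$. Since $\mathcal Y$ has zero entropy and the initial states are bounded, $ce^{\delta R/2}$ reference instances with plant $\theta_0$ suffice. Cutting the window into blocks of length $\ell$ and a remainder shows that each reference instance contributes at most $WM^\ell e^{\delta R/2}$ paths. $\square$

Fix $\varepsilon>0$ and choose
$$a=\frac5{\sigma\ln(1/\rho)},\qquad R=\lceil a\ln K\rceil,\qquad \delta a=\min\{1/4,\ \varepsilon/3\}.$$
Every dictionary on a window of length at most $R$ then has size at most $Z=cK^{\delta a}$. The dictionaries do not depend on the choice of $\theta\in\Theta_0$.

### B. Repeated Branchings Force a Small Coupling

Fix an instance with $\theta\in\Theta_0$, and consider its survivors at time $k$. Let $j+R\le k$. Suppose that

- $v\ne v'$ are paths on $(0,j]$ with the same end node;
- $\omega,\omega'$ are paths on $(j,j+R]$ from that node, with different first inputs;
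- each of $v\omega$, $v'\omega$, $v\omega'$, $v'\omega'$ is a prefix of a survivor.

We call this a *repeated branching*.

Put $\Delta x=\alpha(v)-\alpha(v')$ and $\Delta E=E_{0,0}(v)-E_{0,0}(v')$. A survivor that continues with $\omega$ has a costate at time $j$ within $c\rho^R$ of $\beta(\omega)$. By Lemma 1, $v$ is the winner for one such costate, and $v'$ is the winner for another. Therefore
$$|\Delta E+\beta(\omega)^{\mathsf T}\Delta x|\le c\rho^R\|\Delta x\| .$$
The same holds for $\omega'$. Subtracting gives
$$|(\beta(\omega)-\beta(\omega'))^{\mathsf T}\Delta x|\le c\rho^R\|\Delta x\|. \tag{14}$$

Let $i\le j$ be the last time at which the inputs of $v$ and $v'$ differ. Let $\mu,\mu'$ be their parts on $(\max\{0,i-R\},i]$. Then
$$\Delta x=A^{j-i}\big(\alpha(\mu)-\alpha(\mu')+e\big),\qquad\|e\|\le c\rho^R .$$
The input differences of $(\mu,\mu')$ and $(\omega,\omega')$ form a difference pair with coupling
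$$\kappa=(\beta(\omega)-\beta(\omega'))^{\mathsf T}A^{j-i}(\alpha(\mu)-\alpha(\mu')). \tag{15}$$
By (13) and (14),
$$|\kappa|\le c\rho^R\varrho(A)^{j-i}. \tag{16}$$

There are at most $K^2Z^4$ choices of $i$, $j$, and the four dictionary paths. By Lemma 4, the plants in $\Theta_1$ that satisfy (16) for at least one such choice have volume at most
$$cK^2Z^4\rho^{\sigma R}\le cK^{-2}. \tag{17}$$

This bound extends to a neighborhood of these plants. Put $b=1+a\ln(1/\rho)$, and move $\theta\in\Theta_0$ by at most $K^{-b}$. For large $K$, the new plant lies in $\Theta_1$. Since $j-i\le K$, the number $\varrho(A)^{j-i}$ changes by a bounded factor. The two outer factors in (15) are uniformly bounded and Lipschitz in $\theta$. By (13) and telescoping, $A^{j-i}$ changes by at most $cK^{1-b}\varrho(A)^{j-i}$. Since $K^{1-b}\le c\rho^R$, the new plant satisfies (16) with a larger constant.

Thus (17) also bounds the volume of the $K^{-b}$-neighborhood of the plants in $\Theta_0$ that admit a repeated branching. Small $K$ are absorbed in the constant.

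### C. Counting Without Repeated Branchings

Suppose that there is no repeated branching. For $k\le R$, there are at most $Z$ survivors. For $k>R$, consider the tree formed by the prefixes of the survivors at time $k$.

Label each branching prefix of length $j<k-R$ by $(j,\omega,\omega')$, where $\omega,\omega'$ are two of its continuations of length $R$ with different first inputs. Two distinct prefixes with the same label would form a repeated branching. So there are at most $KZ^2$ such branching prefixes, and at most $MKZ^2$ prefixes of length $k-R$. Each has at most $Z$ completions. The number of survivors is therefore at most
$$MKZ^3\le cK^{1+\varepsilon}.$$

This proves the second statement of the theorem. For the first, cover almost all stable plants by countably many of the balls $\Theta_0$. Apply the Borel–Cantelli lemma to (17), let $\varepsilon$ run through $1,1/2,1/3,\ldots$, and use Lemma 2. $\square$

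## Appendix F: Proof of Theorem 3

We first construct a plant with several binary inputs, called *tracks*, and several outputs, each with its own checkpoints. Its time starts at 0, with zero state before that. We then convert it to one input and one output.

### A. From a Formula to Shifts

Take a 3-CNF formula. Let $n$ be the least power of two that is at least five times the number of clauses. A *register* is a vector of $n$ bits.

In a register $a_0$, allot five consecutive entries to each clause: the values of its three literals and two slack bits. Require their sum to be 3. The slack bits can be chosen to achieve this exactly when the clause is satisfied.

Choose a permutation of the entries that makes the occurrences of each variable adjacent. In the permuted register, require adjacent occurrences to have difference 0 or sum 1, according to whether their signs agree. All these requirements can be met if and only if the formula is satisfiable.

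By the Beneš construction [24], [25], the permutation is a product of $S=2\log_2n-1$ stages, computable in polynomial time. Each stage exchanges some pairs of indices that differ in one fixed binary digit. It thus moves each index by one of three shifts $\delta$, with $|\delta|\le n/2$.

Introduce registers $a_1,\ldots,a_S$ and $b_1,\ldots,b_S$, where $a_S$ is the permuted register. Stage $s$ is expressed by
$$b_s(i)=a_{s-1}(i)\ \text{ for all } i,\qquad b_s(i)=a_s(i+\delta)\ \text{ if the stage moves } i \text{ by }\delta .$$
These equations form four *links*. Each link has the form
$$b_s(i)=a_{s'}(i+\delta)\quad\text{for all }i\in I, \tag{18}$$
with an index set $I$, a shift $\delta$, and $s'\in\{s-1,s\}$.

### B. One Checkpoint per Link

Let $\Delta=4n$. One data track holds $b_s(i)$ at time $s\Delta+2i$. A second data track holds $a_s(i)$ at time $(s+2)\Delta+i$. The requirements on $a_0$ and $a_S$ are imposed by checkpoints on three outputs of the second track: the sum of its last five entries, and the sum and the difference of its last two.

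Each link uses two further tracks $\phi,\psi$ and the output
$$y_t=\sum_{j\ge0}\big(2^{-j}\phi_{t-j}-4^{-j}\psi_{t-j}\big). \tag{19}$$
Corresponding links of stages that agree modulo 16 share their tracks and output. So 64 pairs of tracks suffice.

For $i\in I$, the two bits in (18) are stored at the times
$$k=s\Delta+2i,\qquad k'=(s'+2)\Delta+i+\delta .$$
We force $\phi_k$ and $\psi_{k'}$ to equal these bits. We force $\phi$ and $\psi$ to be zero at all times not used by a link. This needs only checkpoints with target 0 on memoryless outputs, namely a track itself or the difference of two tracks.

All checkpoints so far are called *local*. A violated local checkpoint costs at least 1.

The time
$$t=2k'-k=(2s'+4-s)\Delta+2\delta$$
does not depend on $i$. It is later than all $k$ and $k'$ of the link, and all these times lie in $[s\Delta,(s+5)\Delta]$. Place a checkpoint with target 0 on (19) at time $t$. Since $t-k=2(t-k')$, the local checkpoints imply
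$$y_t=\sum_{i\in I}4^{-(k'-k)}\big(b_s(i)-a_{s'}(i+\delta)\big)+e,\qquad|e|\le2^{1-11\Delta}. \tag{20}$$
The term $e$ comes from earlier links on the same tracks, which end by time $(s-11)\Delta$. Later links start after $t$.

The weights in (20) are distinct powers of 4, each at least $2^{-5\Delta}$. If (18) fails, the sum therefore has modulus at least $\frac23\,2^{-5\Delta}$. It follows that the minimal cost is
$$\begin{aligned}
&\text{at most } 4S\cdot2^{2-22\Delta}\le2^{-21\Delta} &&\text{if the formula is satisfiable,}\\
&\text{at least } 2^{-11\Delta} &&\text{otherwise.}
\end{aligned}\tag{21}$$
The horizon is $O(n\log n)$, and the plant does not depend on the formula.

### C. One Input and One Output

Let this plant have $m$ tracks, $L$ outputs, and impulse responses $H_{l,a}(j)$, $j\ge0$. Put
$$J=mL,\qquad T=4^{m+2}J,\qquad \delta_\nu=4^\nu J\quad(\nu=1,\ldots,m+1),$$
and choose an integer $\Omega\ge1+\sum_{l,a,j}|H_{l,a}(j)|$. Define a scalar impulse response by
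$$h(Tj+ml-a)=H_{l,a}(j),\qquad h(\delta_\nu)=\Omega,$$
with all other values zero. The numbers $ml-a$ run through $0,\ldots,J-1$ exactly once. Thus $h$ is well defined, and its support modulo $T$ lies in
$$\mathcal R=\{0,\ldots,J-1\}\cup\{\delta_1,\ldots,\delta_{m+1}\}.$$
Its transfer function is rational with rational coefficients, and its nonzero poles satisfy $z^T\in\{1/2,1/4\}$. So $h$ has a stable rational realization (1).

Track $a$ at time $k$ is placed at time $Tk+a$. All other times are *idle*. If the idle inputs are zero, the scalar output at time $Tk+ml$ equals output $l$ at time $k$. We transfer the checkpoints accordingly.

It remains to force the idle inputs to zero. For each idle time $t$, we claim that some $\nu$ satisfies
$$t+\delta_\nu-a\notin\mathcal R\pmod T\qquad\text{for all }a=1,\ldots,m. \tag{22}$$
Suppose that one $a$ violates (22) for two indices $\nu\ne\nu'$, with residues $r,r'\in\mathcal R$. Then $r+\delta_{\nu'}\equiv r'+\delta_\nu$. Both sides are less than $T$, so they are equal, and
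$$\lfloor r/J\rfloor+4^{\nu'}=\lfloor r'/J\rfloor+4^\nu .$$
Each floor is zero or a power of 4. Comparing digits in base 4 gives $r=\delta_\nu$. Hence $t\equiv a\pmod T$, although $t$ is idle. Each $a$ therefore excludes at most one $\nu$, and (22) follows.

For every idle $t$ up to the last transferred checkpoint, add a checkpoint with target 0 at a time $t+\delta_\nu$ that satisfies (22). The output there depends only on idle inputs. In particular, this time is not that of a transferred checkpoint. The output is zero if all idle inputs are zero, and it is at least $\Omega-\sum|H_{l,a}(j)|\ge1$ if $u_t=1$.

Thus (21) also holds for the scalar plant, with horizon $K=O(n\log n)$. This proves NP-hardness. An algorithm with running time $2^{o(K/\log K)}$ would decide the formula in time $2^{o(n)}$, contradicting ETH. $\square$
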